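# Necessary and sufficient conditions for convergence of the empirical index of increase

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical index of increase measures how close the input–output relation of a control system is to an increasing function. Gribkova and Zitikis proved that it converges in probability when the transfer function is piecewise smooth and satisfies growth restrictions. We replace their hypotheses by necessary and sufficient conditions that apply to every joint distribution of the input and the output. Convergence in probability is characterized for every possible limit, and almost sure convergence for every limit in $(0,1)$. We assume no density, smoothness, bounded variation or moments, and the outputs may be noisy. It follows that a limit other than $0$, $1/2$ and $1$ occurs only in a noise-free system whose output has finite moments of all orders. An example with lognormal inputs shows that such a limit can differ from the value obtained by letting the transfer window grow.

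## 1 Introduction

Consider a filter that receives inputs $X_1,\dots,X_n$ and returns outputs $Y_1,\dots,Y_n$, where the pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$. In a noise-free system, $Y=h(X)$ for a transfer function $h$. Arrange the pairs by increasing input and let $Y_{1,n},\dots,Y_{n,n}$ be the outputs in that order. The empirical index of increase is

$$
\mathrm I_n=\frac{\sum_{i=2}^n (Y_{i,n}-Y_{i-1,n})_+}{\sum_{i=2}^n |Y_{i,n}-Y_{i-1,n}|}. \tag{1.1}
$$

Its population version $\int (h')_+/\int|h'|$ is due to Davydov and Zitikis (2017). Chen et al. (2018) studied its estimation from deterministic inputs.

For random inputs, the basic result is that of Gribkova and Zitikis (2018, Theorems 2.1 and 2.2). Let the cumulative distribution function (cdf) $F$ of $X$ be absolutely continuous. Let $h\circ F^{-1}$ be non-constant, with finitely many jumps $\Delta h_k$ and a piecewise continuous derivative $H$ between them. They showed that

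$$
\mathrm I_n\xrightarrow{\mathbf P}\frac{\sum_k(\Delta h_k)_++\int_0^1H_+(u)\,du}{\sum_k|\Delta h_k|+\int_0^1|H(u)|\,du}, \tag{1.2}
$$

provided that $H$ has finite limits at $0$ and $1$, or that $H$ and $H'$ obey power bounds there which make $H$ integrable. Their Theorem 2.3 gives the limit $1/2$ when $\mathbf E Y^2<\infty$ and the denominator of (1.1) grows faster than $\sqrt n$.

These results underlie procedures for detecting background risks and intrusions (Gribkova and Zitikis, 2019, 2020). Sun et al. (2022) extended them to stationary inputs, obtaining the analogue of (1.2) for absolutely continuous transfer functions on a window. To our knowledge, the existing results give only sufficient conditions, and they produce limits other than $1/2$ only when the transfer function has finite variation.

Here we keep independent observations and determine exactly when $\mathrm I_n$ converges. The case of finite variation turns out to be elementary. The difficulty lies in infinite variation, where both sums in (1.1) diverge and the sample may miss many oscillations of $h$.

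Several ingredients have classical models. Norming by a truncated mean comes from the weak law of large numbers (Feller, 1971), and our series has the form of Spitzer's (1956) condition for the strong law. The distinction between our two criteria parallels that between weak and almost sure stability of maxima (Gnedenko, 1943; Barndorff-Nielsen, 1963; Resnick and Tomkins, 1973). Without truncation, functional (2.2) below is of the type studied by Bourgain et al. (2001).

Section 2 states the results and Section 3 applies them to examples. The proofs are in Section 4, and Section 5 concludes.

## 2 Main results

Our only standing assumption is that $Y$ is not almost surely constant. To allow atoms in $F$, put $U=F(X-)+\xi\,(F(X)-F(X-))$, where $\xi$ is uniform on $(0,1)$ and independent of $(X,Y)$. Then $U$ is uniform and $X=F^{-1}(U)$ almost surely (e.g., Rüschendorf, 2009). We order the observations by the corresponding $U_i$. This breaks ties at random, which has no effect on $\mathrm I_n$ when $F$ is continuous or $Y=h(X)$.

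Since $2x_+=|x|+x$, we have

$$
\mathrm I_n=\frac12+\frac{D_n}{2V_n},\qquad D_n=Y_{n,n}-Y_{1,n},\qquad V_n=\sum_{i=2}^n|Y_{i,n}-Y_{i-1,n}|. \tag{2.1}
$$

Almost surely $V_n>0$ for all large $n$. We set $\mathrm I_n=1/2$ when $V_n=0$.

The criteria compare two quantities, each determined by just two independent observations. The first is a deterministic scale. For $a>0$, let

$$
\Phi_n(a)=\binom n2\mathbf E\Big[\min\{|Y_1-Y_2|,a\}\,(1-|U_1-U_2|)^{n-2}\Big]. \tag{2.2}
$$

We show in Section 4.1 that, for all large $n$, there is a unique $v_n>0$ such that

$$
\Phi_n(2v_n)=v_n. \tag{2.3}
$$

The second quantity describes the two ends of the input range. Let $L_n$ and $R_n$ be independent, with the laws of $Y$ given $U<1/n$ and given $U>1-1/n$, respectively. Put $Z_n=R_n-L_n$.

**Theorem 2.1.** *Let $0<c<1$, and define*

$$
p_n(\varepsilon)=\mathbf P\Big(\Big|\frac{Z_n}{v_n}-(2c-1)\Big|>\varepsilon\Big).
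$$

*(i) $\mathrm I_n\to c$ in probability if and only if $p_n(\varepsilon)\to0$ for every $\varepsilon>0$.*

*(ii) $\mathrm I_n\to c$ almost surely if and only if $\sum_n p_n(\varepsilon)/n<\infty$ for every $\varepsilon>0$.*

Neither criterion assumes that $V_n$ is concentrated. When concentration is needed, it follows from the criterion.

For the limit $1$ we use the expected number of down-crossings of a level $y$, which is

$$
q_n(y)=n(n-1)\,\mathbf E\big[\mathbf 1\{U_1<U_2,\ Y_2<y<Y_1\}\,(1-U_2+U_1)^{n-2}\big].
$$

Put

$$
\Lambda_n(l,r)=\frac1{r-l}\int_{2l-r}^{2r-l}q_n(y)\,dy\quad\text{for } l<r,
$$

and $\Lambda_n(l,r)=\infty$ for $l\ge r$.

**Theorem 2.2.** *$\mathrm I_n\to1$ in probability if and only if $\Lambda_n(L_n,R_n)\to0$ in probability.*

Replacing $Y$ by $-Y$ gives the criterion for the limit $0$. By the Hewitt–Savage zero–one law, any limit of $\mathrm I_n$ in probability is constant. Thus the two theorems decide convergence in probability for every law of $(X,Y)$.

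We next place statement (1.2) within this picture. Say that the system has *finite variation* if $Y=g(U)$ almost surely for a function $g$ of bounded variation on $(0,1)$. We may take $g$ right-continuous, and we write $\mu=\mu_+-\mu_-$ for its Lebesgue–Stieltjes measure.

**Theorem 2.3.** *The system has finite variation if and only if $v_n$ is bounded. In that case,*

$$
\mathrm I_n\to\frac{\mu_+((0,1))}{|\mu|((0,1))}\quad\text{almost surely}.
$$

*If the variation is not finite and $Y$ is bounded, then $\mathrm I_n\to1/2$ almost surely.*

Under either set of hypotheses for (1.2), $\mu$ is the finite measure with density $H$ and atoms $\Delta h_k$. Hence (1.2) holds almost surely, and of the restrictions on $H$ only integrability is needed.

The last theorem describes what the limit reveals about noise. Call the system *noisy* if $Y$ is not almost surely a Borel function of $X$.

**Theorem 2.4.** *(i) In a noisy system, $\mathrm I_n\to1/2$ in probability if $y\,\mathbf P(|Y|>y)\to0$ as $y\to\infty$, and almost surely if $\mathbf E|Y|<\infty$.*

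*(ii) If $\mathrm I_n\to c\notin\{0,1/2,1\}$ in probability, then the system is not noisy and $\mathbf E|Y|^s<\infty$ for all $s>0$. Moreover, $v_{2n}/v_n\to1$, and $V_n/v_n\to1$ in probability.*

The rule of thumb of Gribkova and Zitikis (2020) reads a limit other than $1/2$ as absence of intrusions. They justified it for smooth $h$ and independent additive intrusions with finite variance. By part (ii), this inference needs none of those assumptions unless the limit is $0$ or $1$.

## 3 Illustrations

Throughout this section, $x_n=F^{-1}(1-1/n)$. We write $V_n^-=\sum_{i=2}^n(Y_{i-1,n}-Y_{i,n})_+$, so that $V_n=D_n+2V_n^-$.

### 3.1 An oscillating transfer function

Let $h(x)=x+2\sin x$ for $x>0$. In each period, $h$ has one interval of decrease, over which it loses $2\pi\nu$, where $\nu=\sqrt3/\pi-1/3$. Its index of increase on the window $(0,b]$ therefore tends to $(1+\nu)/(1+2\nu)\approx0.848$ as $b\to\infty$.

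A descent between two inputs has size below $4$, and it requires the inputs to be less than $4$ apart. Hence, if the input density $f$ decreases on $[t,\infty)$, then

$$
\mathbf EV_n^-\le \nu t+O(1)+16n^2\int_t^\infty f^2(x)\,dx. \tag{3.1}
$$

**Lomax inputs.** Let $\mathbf P(X>x)=(1+x)^{-\alpha}$ with $\alpha>0$. Taking $t=n^{1/(\alpha+1)}$ in (3.1) gives $\int q_n=\mathbf EV_n^-=O(n^{1/(\alpha+1)})$, whereas $Z_n\ge n^{1/\alpha}-O(1)$. By Theorem 2.2, $\mathrm I_n\to1$ in probability, although $h$ is far from monotone.

**Lognormal inputs.** Let $\log X\sim N(0,\sigma^2)$. We claim that

$$
\mathrm I_n\to\frac{1+\nu e^{-\sigma^2}}{1+2\nu e^{-\sigma^2}}\quad\text{almost surely}. \tag{3.2}
$$

This limit is about $0.873$, $0.931$ and $0.996$ for $\sigma=0.5$, $1$ and $2$.

Write $x_n=e^{\sigma z_n}$, so that $z_n\sim\sqrt{2\log n}$. Standard normal tail estimates give

$$
nf(\lambda x_n)=\exp\{-z_n(\sigma+\sigma^{-1}\log\lambda)+O(\log z_n)\}\quad\text{for fixed }\lambda>0,
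$$

and

$$
n\mathbf P(X>\lambda x_n)\le\lambda^{-z_n/\sigma}\quad\text{for all }\lambda\ge1. \tag{3.3}
$$

Also $n\mathbf P(X>\lambda x_n)\to\infty$ for $\lambda<1$. Thus the largest input satisfies $\mathbf E|X_{n:n}/x_n-1|\to0$, and $\mathbf ED_n\sim x_n$.

If $\lambda<e^{-\sigma^2}$, then $nf\to\infty$ uniformly on $[1,\lambda x_n]$. Each interval of decrease in that range then contributes $2\pi\nu-o(1)$ to $\mathbf EV_n^-$, uniformly over the intervals. If $e^{-\sigma^2}<\lambda<1$ and $t=\lambda x_n$, then $nf(t)\to0$, and

$$
n^2\int_t^\infty f^2(x)\,dx\le nf(t)\big(1+x_n\,nf(t)\big)=o(x_n).
$$

With (3.1), these two facts give $\mathbf EV_n^-\sim\nu e^{-\sigma^2}x_n$. Hence $\mathbf EV_n\sim\kappa x_n$, where $\kappa=1+2\nu e^{-\sigma^2}$.

By Lemma 4.1 below, $\Phi_n(a)$ is the mean of $V_n$ after each increment is truncated at $a$. For fixed $s>1$ and large $n$, truncation at $sx_n$ removes at most $(X_{n:n}+4-sx_n)_+$, whose mean is $o(x_n)$. So $\Phi_n(sx_n)\sim\kappa x_n$, and therefore $v_n\sim\kappa x_n$. With $2c-1=1/\kappa$, bound (3.3) gives $p_n(\varepsilon)\le e^{-\gamma\sqrt{\log n}}$ for large $n$ and some $\gamma=\gamma(\varepsilon)>0$. Theorem 2.1(ii) now yields (3.2).

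### 3.2 Weak without strong convergence

Let $h(x)=x_++2(-x)_+$. Let $X$ be symmetric with a continuous cdf and $\mathbf P(X>x)=x^{-\log\log x}$ for large $x$. For every $\lambda>0$,

$$
n\mathbf P(X>\lambda x_n)\sim(e\log x_n)^{-\log\lambda}.
$$

Hence $V_n/x_n\to3$ and $Z_n/x_n\to-1$ in probability, and $v_n\sim3x_n$ by Lemma 4.2(b). So $\mathrm I_n\to1/3$ in probability.

The event $\{R_n>2x_n,\ L_n<5x_n/2\}$ shows that $p_n(1/7)$ is at least a constant multiple of $(\log n)^{-\log2}$. The series in Theorem 2.1(ii) diverges, and almost sure convergence fails.

### 3.3 Noisy outputs with heavy tails

Let $X$ be uniform on $(0,1)$ and $Y=(1-X)^{-s}+\zeta$, where $\zeta$ is bounded, non-degenerate and independent of $X$.

For $s=1$, we have $V_n=O_{\mathbf P}(n)$, while $D_n/n$ has a strictly positive limit in law. Thus $\mathrm I_n$ does not tend to $1/2$, although $y\,\mathbf P(|Y|>y)$ is bounded. The tail condition of Theorem 2.4(i) therefore cannot be relaxed to boundedness.

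For $s=2$, we have $V_n^-=O(n)$ and $D_n/n\to\infty$ in probability, so $\mathrm I_n\to1$. The limit $1$, and by symmetry $0$, must therefore be excluded in Theorem 2.4(ii).

## 4 Proofs

A *configuration* is a finite set of points $(u,y)$ with distinct first coordinates, listed by increasing $u$. The sample is the configuration $\mathcal S_n=\{(U_i,Y_i):i\le n\}$. A functional $\Psi$ of configurations is *monotone* if adding points never decreases it. Splitting the sample into independent blocks shows that, for such $\Psi$ and $m\le n$,

$$
\mathbf P(\Psi(\mathcal S_n)\le x)\le\mathbf P(\Psi(\mathcal S_m)\le x)^{\lfloor n/m\rfloor}. \tag{4.1}
$$

Let $U_{1:n}<\dots<U_{n:n}$ be the order statistics and $W_n=\max\{U_{1:n},1-U_{n:n}\}$. Let $\mathcal E_n$ be the event that $U_n$ is the smallest or the largest of $U_1,\dots,U_n$. By exchangeability, $\mathbf P(\mathcal E_n\mid\mathcal S_n)=2/n$. Almost surely, $\mathcal E_n$ occurs infinitely often.

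### 4.1 Auxiliary results

Let $\phi\ge0$ be a Borel function on $\mathbf R^2$ with $\phi(x,z)\le\phi(x,y)+\phi(y,z)$. Then the sum of $\phi$ over consecutive outputs is a monotone functional. In particular, $V_n$ is monotone.

**Lemma 4.1.** *Suppose also that $\phi\le b$, and let $S_n=\sum_{i=2}^n\phi(Y_{i-1,n},Y_{i,n})$. Then*

$$
\mathbf ES_n=n(n-1)\,\mathbf E\big[\phi(Y_1,Y_2)\mathbf 1\{U_1<U_2\}(1-U_2+U_1)^{n-2}\big],
$$

*and $\mathbf ES_n^2\le3b\,\mathbf ES_n+6(\mathbf ES_n)^2$ for $n\ge4$.*

*Proof.* Two observations are consecutive exactly when the other $n-2$ avoid the interval between them. This gives the mean.

In $S_n^2$, the products of equal or neighbouring summands add up to at most $3bS_n$. Every other product involves four distinct observations that bound two disjoint intervals, of lengths $s$ and $t$, say. The remaining observations avoid both intervals with probability $(1-s-t)^{n-4}\le(1-s)^{n-4}(1-t)^{n-4}$. These products therefore have total mean at most

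$$
\frac{n(n-1)}{(n-2)(n-3)}(\mathbf ES_{n-2})^2\le6(\mathbf ES_n)^2.\qquad\square
$$

Taking $\phi(x,y)=\min\{|x-y|,a\}$, we obtain

$$
\Phi_n(a)=\mathbf E\sum_{i=2}^n\min\{|Y_{i,n}-Y_{i-1,n}|,a\}.
$$

This is concave in $a$ and non-decreasing in $n$. The ratio $\Phi_n(a)/a$ tends to $0$ as $a\to\infty$. As $a\to0$, its limit is at least $\mathbf P(V_n>0)$, which exceeds $1/2$ from some $n_0\ge4$ on. Hence (2.3) has a unique positive root for $n\ge n_0$, and $v_n$ is non-decreasing. We put $v_n=v_{n_0}$ for $n<n_0$.

For $n\ge n_0$, let $T_n=v_n^{-1}\sum_{i=2}^n\min\{|Y_{i,n}-Y_{i-1,n}|,2v_n\}$. Then

$$
\mathbf ET_n=1,\qquad\mathbf ET_n^2\le12,\qquad\min\{V_n/v_n,2\}\le T_n\le V_n/v_n. \tag{4.2}
$$

The Markov and Paley–Zygmund inequalities give $\mathbf P(T_n<2)\ge1/2$ and $\mathbf P(T_n>1/2)\ge1/48$. With (4.1), it follows that for $n\ge m\ge n_0$,

$$
\mathbf P(V_n<2v_n)\ge\tfrac12,\qquad\mathbf P(V_n\le v_m/2)\le(47/48)^{\lfloor n/m\rfloor}. \tag{4.3}
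$$

**Lemma 4.2.** *(a) If $v_{2n}/v_n\to1$, then $V_n/v_n\to1$ in probability.*

*(b) If $V_n/a_n\to1$ in probability for constants $a_n>0$, then $a_n/v_n\to1$.*

*Proof.* (a) Let $T_n'$ be the copy of $T_n$ computed from observations $n+1,\dots,2n$. Both $v_nT_n$ and $v_nT_n'$ are at most $v_{2n}T_{2n}$. Hence

$$
\mathbf E|T_n-1|\le\mathbf E|T_n-T_n'|\le2(v_{2n}-v_n)/v_n\to0.
$$

The claim follows because $T_n=V_n/v_n$ on $\{T_n<2\}$.

(b) Suppose that $a_n/v_n\to\ell\in[0,\infty]$ along a subsequence. By (4.2), $\min\{\ell,2\}\le1$. Thus $\ell\le1$, and $T_n\to\ell$ in probability along the subsequence. Since $T_n$ has mean $1$ and bounded second moment, $\ell=1$. $\square$

We need two comparisons at the ends of the input range. If $N\ge m$, the laws of $L_N$ and $R_N$ are at most $N/m$ times those of $L_m$ and $R_m$. So, for every Borel set $B$,

$$
\mathbf P(Z_N\in B)\le(N/m)^2\,\mathbf P(Z_m\in B). \tag{4.4}
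$$

Next, $\mathbf P(W_n\ge1/m)\le2e^{-n/m}$. A union bound over the indices of the two extreme observations then gives

$$
\mathbf P(D_n\in B)\le(n/m)^2\,\mathbf P(Z_m\in B)+2e^{-n/m}. \tag{4.5}
$$

### 4.2 Proof of Theorem 2.1(i)

Put $\rho=2c-1\in(-1,1)$. By (2.1), $\mathrm I_n\to c$ is equivalent to $D_n/V_n\to\rho$. In this subsection, limits of random variables are in probability.

**Sufficiency.** Fix an integer $k$ and let $m=\lfloor n/k\rfloor$. If $\rho=0$, then (4.3) and (4.5) give

$$
\mathbf P(|D_n|>2\varepsilon V_n)\le(47/48)^k+(n/m)^2p_m(\varepsilon)+2e^{-k}.
$$

Let $n\to\infty$ and then $k\to\infty$.

If $\rho\ne0$, then $Z_{2n}/v_{2n}\to\rho$ by assumption, and $Z_{2n}/v_n\to\rho$ by (4.4). Hence $v_{2n}/v_n\to1$. This implies $v_m/v_n\to1$ and, by Lemma 4.2(a), $V_n/v_n\to1$. By (4.5),

$$
\limsup_n\mathbf P(|D_n/v_n-\rho|>\varepsilon)\le2e^{-k}.
$$

Since $k$ is arbitrary, $D_n/V_n\to\rho$.

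**Necessity.** The idea is that a new extreme observation would move $D_n/V_n$ away from $\rho$ unless its output were close to that of the previous extreme.

Given $\varepsilon>0$, choose $0<\delta<\min\{\varepsilon/3,1-|\rho|\}$ with $2\delta/(1-|\rho|-\delta)\le\varepsilon/3$. For integers $k\ge8$, define

$$
G_n=\{|D_n-\rho V_n|\le\delta V_n\},\qquad A_{n,k}=\Big\{\frac1{kn}<U_{1:n},\ U_{n:n}<1-\frac1{kn}\Big\}.
$$

Note that $\mathbf P(A_{n,k})\ge1-2/k$. Let $\mathcal F_n$ be generated by $(U_i,Y_i)$, $i\le n$, and take $L_{kn},R_{kn}$ independent of the data. We claim that, on $G_n\cap A_{n,k}$,

$$
\mathbf P\big(|Z_{kn}-\rho V_n|>\varepsilon V_n\mid\mathcal F_n\big)\le kn\,\mathbf P\big(G_{n+1}^c\cap\mathcal E_{n+1}\mid\mathcal F_n\big). \tag{4.6}
$$

Indeed, $U_{n+1}>1-1/(kn)$ with probability $1/(kn)$. In that case $\mathcal E_{n+1}$ occurs and $Y_{n+1}$ has the law of $R_{kn}$. With $d=Y_{n+1}-Y_{n,n}$, we have $D_{n+1}=D_n+d$ and $V_{n+1}=V_n+|d|$. If $G_{n+1}$ also occurs, then

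$$
(1-|\rho|)|d|\le\big|d-\rho|d|\big|\le\delta(2V_n+|d|),
$$

and so $|d|\le\varepsilon V_n/3$. The same holds when $U_{n+1}<1/(kn)$, with $d=Y_{1,n}-Y_{n+1}$. Claim (4.6) now follows from the decomposition

$$
Z_{kn}-\rho V_n=(R_{kn}-Y_{n,n})+(Y_{1,n}-L_{kn})+(D_n-\rho V_n).
$$

Assume that $D_n/V_n\to\rho$. Taking expectations in (4.6) gives

$$
\mathbf P\big(A_{n,k}\cap\{|Z_{kn}-\rho V_n|>\varepsilon V_n\}\big)\le\mathbf P(G_n^c)+2k\,\mathbf P(G_{n+1}^c)\to0. \tag{4.7}
$$

We next show that $\tilde p_n(\varepsilon):=\mathbf P(|Z_{8n}/v_n-\rho|>\varepsilon)\to0$ for all $\varepsilon>0$.

Let $\rho=0$. The event $A_{n,8}\cap\{V_n<2v_n\}$ has probability at least $1/4$ and is independent of $Z_{8n}$. So (4.7) gives $\tilde p_n(2\varepsilon)\to0$.

Let $\rho\ne0$. By (4.7), the conditional mean of $\min\{1,|Z_{8n}/V_n-\rho|\}$ given $A_{n,8}\cap\{V_n>0\}$ tends to $0$. By independence and Fubini's theorem, there are constants $a_n>0$ with $Z_{8n}/a_n\to\rho$. By (4.4), $Z_{kn}/a_n\to\rho$ for every $k\ge8$. Using (4.7) again, we get

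$$
\limsup_n\mathbf P(|V_n/a_n-1|>\varepsilon)\le2/k.
$$

Thus $V_n/a_n\to1$, and $a_n\sim v_n$ by Lemma 4.2(b). This proves $\tilde p_n(\varepsilon)\to0$. Moreover, both $Z_{16n}/v_n$ and $Z_{16n}/v_{2n}$ tend to $\rho$, so $v_{2n}/v_n\to1$.

In either case, (4.4) gives, for all large $n$,

$$
p_N(2\varepsilon)\le4\tilde p_n(\varepsilon)\quad\text{for }8n\le N<8n+8. \tag{4.8}
$$

Here we use $v_N\ge v_n$ when $\rho=0$, and $v_N/v_n\to1$ otherwise. Hence $p_N(2\varepsilon)\to0$. $\square$

### 4.3 Proof of Theorem 2.1(ii)

**Necessity.** We use Lévy's conditional Borel–Cantelli lemma: for events $C_n\in\mathcal F_n$, the series $\sum\mathbf 1_{C_n}$ and $\sum\mathbf P(C_{n+1}\mid\mathcal F_n)$ almost surely converge or diverge together. Almost surely, $G_n$ holds for all large $n$, so $\sum\mathbf P(G_{n+1}^c\mid\mathcal F_n)<\infty$.

Let

$$
K_n=A_{n,8}\cap\{V_n<2v_n,\ |\rho|\,|V_n-v_n|\le\varepsilon v_n\}.
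$$

When $\rho\neq0$, Section 4.2 shows that $V_n/v_n\to1$ in probability. Hence $\liminf\mathbf P(K_n)\ge1/4$ for every $\rho$. On $K_n$, the inequality $|Z_{8n}/v_n-\rho|>3\varepsilon$ implies $|Z_{8n}-\rho V_n|>\varepsilon V_n$. By (4.6),

$$
\Sigma:=\sum_n\mathbf 1_{K_n}\,\tilde p_n(3\varepsilon)/n<\infty\quad\text{almost surely}.
$$

Choose $M$ with $\mathbf P(\Sigma>M)<1/8$. Then

$$
M\ge\sum_n\mathbf P(K_n\cap\{\Sigma\le M\})\,\tilde p_n(3\varepsilon)/n,
$$

and the probabilities in this sum are eventually at least $1/8$. Thus $\sum\tilde p_n(3\varepsilon)/n<\infty$, and (4.8) gives $\sum p_N(6\varepsilon)/N<\infty$.

**Sufficiency.** We proceed in four steps.

*Step 1: passing to powers of two.* First let $\rho\ne0$. Fix $\lambda>1$ and $0<\varepsilon<|\rho|(1-1/\lambda)/4$. We claim that

$$
v_N>\lambda v_m\quad\text{implies}\quad1\le p_N(\varepsilon)+3(N/m)\,p_m(\varepsilon). \tag{4.9}
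$$

Take $L_m,R_m,L_N,R_N$ independent and write

$$
Z_N=(R_N-L_m)+(R_m-L_N)-(R_m-L_m).
$$

The law of each bracket is at most $N/m$ times that of $Z_m$. If the conclusion of (4.9) failed, then with positive probability all three brackets would be within $\varepsilon v_m$ of $\rho v_m$, while $Z_N$ would be within $\varepsilon v_N$ of $\rho v_N$. This gives $|\rho|(v_N-v_m)\le4\varepsilon v_N$, which contradicts $v_N>\lambda v_m$.

Since the series converges, we can choose $m\in[n/2,n]$ and $N\in[2n,4n]$ with $p_m(\varepsilon)\to0$ and $p_N(\varepsilon)\to0$. By (4.9), $v_{2n}\le v_N\le\lambda v_m\le\lambda v_n$ for large $n$. Hence $v_{2n}/v_n\to1$.

For every $\rho$, including $\rho=0$, bound (4.4) now gives $p_N(2\varepsilon)\le4p_m(\varepsilon)$ for large $m$ and $m\le N\le2m$. Thus $p_N(2\varepsilon)\le8\sum_{N/2\le m\le N}p_m(\varepsilon)/m$ for large $N$. Consequently, for all $\varepsilon>0$,

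$$
p_n(\varepsilon)\to0\qquad\text{and}\qquad\sum_jp_{2^j}(\varepsilon)<\infty. \tag{4.10}
$$

*Step 2: the case $\rho=0$.* Off $\mathcal E_n$, we have $D_n=D_{n-1}$ and $V_n\ge V_{n-1}$. By the Borel–Cantelli lemma, applied to $\mathcal E_n\cap\{|D_n|>2\varepsilon V_n\}$, it suffices to prove

$$
\sum_nn^{-1}\mathbf P(|D_n|>2\varepsilon V_n)<\infty. \tag{4.11}
$$

Fix $j_0$ with $2^{j_0}\ge n_0$. Call $j\ge j_0$ *good* for $\mathcal S_n$ if $2^j\le n$, $W_n<2^{-j}$ and $V_n>v_{2^j}/2$. By (4.3) and the tail bound for $W_n$, there are absolute constants $C,\gamma>0$ such that

$$
\mathbf P(j\text{ is not good})\le Ce^{-\gamma n/2^j}\quad\text{for all }n\text{ and }j\ge j_0.
$$

By exchangeability and monotonicity,

$$
\mathbf P(|D_{n+2}|>2\varepsilon V_{n+2})\le(n+2)^2\,\mathbf P\big(U_{n+1}<U_{1:n},\ U_{n+2}>U_{n:n},\ |Y_{n+2}-Y_{n+1}|>2\varepsilon V_n\big).
$$

If $j$ is good, the last event has conditional probability at most $4^{-j}p_{2^j}(\varepsilon)$ given $\mathcal F_n$. We apply this to the largest good $j$, for which $j+1$ is not good. If there is no good $j$, then $j_0$ is not good. The right-hand side is therefore at most

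$$
C(n+2)^2\Big(e^{-\gamma n/2^{j_0}}+\sum_{j\ge j_0}e^{-\gamma n/2^{j+1}}4^{-j}p_{2^j}(\varepsilon)\Big).
$$

Since $\sum_n(n+2)e^{-\gamma n/2^{j+1}}=O(4^j)$, statement (4.11) follows from (4.10).

*Step 3: monotone functionals when $\rho\ne0$.* Let $\Psi$ be monotone and $\Psi_n=\Psi(\mathcal S_n)$. We show that if $\Psi_n/v_n\to1$ in probability, then the convergence is almost sure.

If $v_n$ is bounded, this follows from the monotonicity of $\Psi_n$. Otherwise, fix $\lambda>1$ and put

$$
N_j=\min\{N:v_N>\lambda v_{2^j}\},\qquad k_j=\lfloor N_j/2^j\rfloor\ge1.
$$

By (4.9) and (4.10), $2^j/N_j\le6p_{2^j}(\varepsilon)$ for a small fixed $\varepsilon$ and all large $j$. Hence $\sum1/k_j<\infty$. Also $v_{N_j}\le\lambda^2v_{2^j}$ for large $j$, because $v_N/v_{N-1}\to1$.

By (4.1), $\mathbf P(\Psi_{N_j}\le x)\le\mathbf P(\Psi_{2^j}\le x)^{k_j}$. For $x=\lambda^3v_{2^j}$, the left-hand side is eventually at least $1/2$. For $x=v_{2^j}/\lambda$, the probability on the right is eventually at most $1/2$. Thus, for large $j$,

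$$
\mathbf P(\Psi_{2^j}>\lambda^3v_{2^j})\le\frac{\log2}{k_j},\qquad\mathbf P(\Psi_{N_j}\le v_{2^j}/\lambda)\le2^{-k_j}.
$$

Both bounds are summable. So, almost surely, for all large $j$,

$$
\frac{\Psi_n}{v_n}\le\frac{\lambda^3v_{2^j}}{v_{2^{j-1}}}\ \text{ if }2^{j-1}<n\le2^j,\qquad
\frac{\Psi_n}{v_n}\ge\frac{v_{2^j}}{\lambda^2v_{2^{j+1}}}\ \text{ if }N_j\le n<N_{j+1}.
$$

Letting $j\to\infty$ and then $\lambda\downarrow1$ proves the assertion.

*Step 4: the case $\rho\ne0$.* Let $M_n$ be the largest power of $2$ with $W_n<1/M_n$. Then $v_{M_n}$ is a monotone functional of $\mathcal S_n$. The sequence $\log(M_n/n)$ is tight, so $v_{M_n}/v_n\to1$ in probability. By Lemma 4.2(a) and Step 3, both $v_{M_n}/v_n$ and $V_n/v_n$ tend to $1$ almost surely.

It remains to show that $D_n/v_{M_n}\to\rho$ almost surely. This ratio changes only when $\mathcal E_n$ occurs. If $M_n=2^j$, both extreme points lie within $2^{-j}$ of their endpoints, and the other points lie in an interval of length at most $1-2^{-j-1}$ between them. Therefore

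$$
\begin{aligned}
&\sum_{n\ge2}\mathbf P\big(\mathcal E_n,\ M_n=2^j,\ |D_n/v_{2^j}-\rho|>\varepsilon\big)\\
&\qquad\le\sum_{n\ge2}2(n-1)(1-2^{-j-1})^{n-2}\,4^{-j}p_{2^j}(\varepsilon)=8p_{2^j}(\varepsilon).
\end{aligned}
$$

Summing over $j$ and using (4.10) and the Borel–Cantelli lemma completes the proof. $\square$

### 4.4 Proof of Theorem 2.2

We write $D$ and $V^-$ for the versions of $D_n$ and $V_n^-$ on a general configuration. Since $V_n=D_n+2V_n^-$, convergence of $\mathrm I_n$ to $1$ means that $\mathbf P(V_n^-<\varepsilon D_n)\to1$ for every $\varepsilon\in(0,1)$.

For $l<r$, let $\phi(x,y)$ be the length of $\{t:y<t<x\}\cap(2l-r,2r-l)$, divided by $r-l$. This function satisfies the triangle inequality and is at most $3$. Let $Q(\mathcal S;l,r)$ be its sum over consecutive outputs of $\mathcal S$, and put $Q=\infty$ for $l\ge r$.

By Lemma 4.1, $Q(\mathcal S_n;l,r)$ has mean $\Lambda=\Lambda_n(l,r)$. By the same lemma and the Paley–Zygmund inequality, it exceeds $\Lambda/2$ with probability at least $\Lambda/(36+24\Lambda)$ when $l<r$. Hence, for random $(l_n,r_n)$ independent of $\mathcal S_n$,

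$$
\Lambda_n(l_n,r_n)\xrightarrow{\mathbf P}0\quad\Longleftrightarrow\quad Q(\mathcal S_n;l_n,r_n)\xrightarrow{\mathbf P}0. \tag{4.12}
$$

**Necessity.** Call $(0,1/n)$ and $(1-1/n,1)$ the end windows. Form $\mathcal S_n^*$ by adding to $\mathcal S_n$ one independent observation conditioned to lie in each window. Denote the two added outputs by $L_n$ and $R_n$. The numbers $i$ and $j$ of points of $\mathcal S_n$ in the two windows are tight, so we may condition on them and treat them as fixed.

Label the $i+j+2$ window points without regard to their positions within the windows. Delete a specified subset, leaving $i'$ points on the left and $j'$ on the right. What remains of $\mathcal S_n^*$ is distributed as a sample of size $n-i-j+i'+j'$ conditioned on these window counts. The conditioning event has probability tending to $e^{-2}/(i'!\,j'!)>0$. Hence, with probability tending to $1$, all of these finitely many configurations satisfy $V^-<\varepsilon D$.

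Assume that they do. The configuration that starts and ends at the two added points shows that $Z_n>0$, and that the descents between these points total less than $\varepsilon Z_n$.

A descent from $x$ to $y$ farther to the right contributes to $Q(\mathcal S_n^*;L_n,R_n)$ only if $y<R_n+Z_n$. The configuration running from the left added point to the end of this descent then gives $x-y<\varepsilon(y-L_n)<2\varepsilon Z_n$. Similarly, a descent farther to the left contributes only if $x>L_n-Z_n$, and then $x-y<\varepsilon(R_n-x)<2\varepsilon Z_n$. Consequently,

$$
Q(\mathcal S_n;L_n,R_n)\le Q(\mathcal S_n^*;L_n,R_n)\le(1+2i+2j)\varepsilon.
$$

Since $\varepsilon$ is arbitrary, (4.12) gives the criterion.

**Sufficiency.** Fix an integer $k$ and let $m=\lfloor n/k\rfloor$. Since $q_n\le\frac{n(n-1)}{m(m-1)}q_m$, we have $\Lambda_n(L_m,R_m)\to0$ in probability.

Put $l=Y_{1,n}$ and $r=Y_{n,n}$, and let $\mathcal S_n'$ be the sample without its two extreme points. As in (4.5),

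$$
\mathbf P(Q(\mathcal S_n';l,r)>\varepsilon)\le(n/m)^2\,\mathbf P(Q(\mathcal S_{n-2};L_m,R_m)>\varepsilon)+2e^{-k},
$$

where $L_m,R_m$ are independent of the sample. By (4.12) and monotonicity, the first term on the right tends to $0$. Since $k$ is arbitrary, $Q(\mathcal S_n';l,r)\to0$ in probability. In particular, $\mathbf P(r>l)\to1$.

We must still control the first and last increments. Let $(U',Y')$, $(U'',Y'')$ and $(U''',Y''')$ be independent observations conditioned on $U>1-1/m$, independent of $L_m$. Put

$$
\pi_m=\mathbf P\big(U'<U'',\ Y'-Y''>\varepsilon(Y''-L_m)>0\big).
$$

A union bound over triples of indices gives

$$
\mathbf P\big(Y_{n-1,n}-r>\varepsilon(r-l)>0\big)\le(n/m)^3\pi_m+(2+k)e^{-k}+o(1). \tag{4.13}
$$

The last two terms bound the probability that $U_{1:n}\ge1/m$ or $U_{n-1:n}\le1-1/m$.

Condition on $(L_m,U',Y')$ and apply Jensen's inequality. With probability at least $\pi_m^2$, the event defining $\pi_m$ holds both for $(U'',Y'')$ and for $(U''',Y''')$ in its place. By symmetry, with probability at least $\pi_m^2/2$ we also have $Y''\le Y'''$. Writing $R_m=Y'''$, we obtain

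$$
\pi_m^2/2\le\mathbf P\big(U'<U'',\ Y''\le R_m<R_m+\varepsilon Z_m<Y'\big).
$$

On the other hand, the definition of $q_m$ and the bound $(1-1/m)^{m-1}\ge e^{-1}$ give

$$
\mathbf P(U'<U'',\ Y''<y<Y')\le e\,q_m(y)\quad\text{for every }y.
$$

Condition on $(L_m,R_m)$ and average this bound over $y\in(R_m,R_m+\varepsilon Z_m)$. We find that

$$
\pi_m^2/2\le\mathbf E\min\{1,\ e\,\Lambda_m(L_m,R_m)/\varepsilon\}\to0.
$$

By (4.13), the contribution of the last increment to $Q(\mathcal S_n;l,r)$ tends to $0$ in probability. The first increment is handled by the map $(U,Y)\mapsto(1-U,-Y)$, which preserves the criterion. Hence $Q(\mathcal S_n;l,r)\to0$ in probability.

Finally, a sequence from $l$ to $r$ that leaves $(2l-r,2r-l)$ must descend through all of $(2l-r,l)$ or all of $(r,2r-l)$, which forces $Q\ge1$. So $Q(\mathcal S_n;l,r)=V_n^-/D_n$ whenever $Q(\mathcal S_n;l,r)<1$. This completes the proof. $\square$

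### 4.5 Proof of Theorem 2.3

Suppose the variation is finite. Then $V_n\le|\mu|((0,1))$. Almost surely the $U_i$ are dense, so any finite set of partition points can be approached from the right by sample points. Since $g$ is right-continuous, $V_n\uparrow|\mu|((0,1))>0$. Also $D_n\to\mu((0,1))$. Identity (2.1) gives the stated limit, and Lemma 4.2(b) shows that $v_n$ is bounded.

Conversely, let $v_n\uparrow v<\infty$. By Lemma 4.2(a) and monotonicity, $V_n\uparrow v$ almost surely. The same holds with the first observation removed. By Fubini's theorem, we can fix a realization of $(U_i,Y_i)_{i\ge2}$, with dense first coordinates and total variation $v$, such that inserting $(U_1,Y_1)$ almost surely leaves the variation unchanged.

The right-hand limits along this realization define a function $g$ of bounded variation. They agree with the left-hand limits outside a countable set. For all but countably many $u$, inserting $(u,y)$ therefore raises the variation by $2|y-g(u)|$. Thus $Y_1=g(U_1)$ almost surely.

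If the variation is not finite and $Y$ is bounded, then $v_n\to\infty$ while $Z_n$ stays bounded. For $c=1/2$ we get $p_n(\varepsilon)=0$ for large $n$, and Theorem 2.1(ii) applies. $\square$

### 4.6 Proof of Theorem 2.4

In a noisy system, the conditional law of $Y$ given $U$ is non-degenerate with positive probability. Hence there are rationals $y_0<y_1$ such that

$$
\psi_0(u)=\mathbf P(Y\le y_0\mid U=u)\quad\text{and}\quad\psi_1(u)=\mathbf P(Y\ge y_1\mid U=u)
$$

satisfy $\int_0^1\psi_0\psi_1>0$. Let $a=\min\{y_1-y_0,2v_{n_0}\}$. By (2.3) and the continuity of translations in $L^1$,

$$
v_n\ge a\,n(n-1)\int_0^1(1-t)^{n-2}\int_0^{1-t}\psi_0(u)\psi_1(u+t)\,du\,dt\sim an\int_0^1\psi_0\psi_1. \tag{4.14}
$$

For $c=1/2$, we have $p_n(\varepsilon)\le2n\,\mathbf P(|Y|>\varepsilon v_n/2)$. Part (i) follows from this bound, (4.14) and Theorem 2.1.

Under the hypothesis of part (ii), Section 4.2 shows that $v_{2n}/v_n\to1$ and that $V_n/v_n\to1$ in probability. Thus $v_n=O(n^\eta)$ for every $\eta>0$, and (4.14) rules out noise.

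Choose $M$ with $\mathbf P(|Y|>M)\le1/4$. Since $|Y_i-Y_1|\le V_n$ for $i\le n$, bound (4.3) gives $\mathbf P(\max_{i\le n}|Y_i|\le M+2v_n)\ge1/4$. Hence $\mathbf P(|Y|>M+2v_n)\le(\log4)/n$, and all moments of $Y$ are finite. $\square$

## 5 A summary and concluding notes

For independent observations, convergence of the empirical index of increase to $c\in(0,1)$ is governed by the single ratio $Z_n/v_n$. Convergence of this ratio to $2c-1$ is equivalent to the weak law, and a Spitzer-type series condition on it is equivalent to the strong law. A down-crossing criterion covers the limits $0$ and $1$ in probability. The examples show that, on unbounded windows, the limit depends on which oscillations of the transfer function the inputs can resolve.

Two questions are left open. We have not characterized almost sure convergence to $0$ or $1$ when the variation is infinite. Our proofs also use independence throughout, so they do not give corresponding criteria for the stationary inputs of Sun et al. (2022).
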